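\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\title{$L^2$-posterior contraction rates for unconstrained deep Gaussian process priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Gaussian process is a composition of independent Gaussian random fields. The known posterior contraction rates concern modified versions of this prior, whose layers are clipped or conditioned to be bounded, and they need a known bound on the regression function. We study the unmodified prior, with squared exponential layers of fixed width, in random design regression under the integrated $L^2$ loss. The outcome depends on the prior on the depth. If the depth is geometric or Poisson, the posterior obeys a maximum principle: for every data set, its draws are bounded everywhere by $1+\max_i|y_i|$ times a logarithmic factor, with overwhelming probability. We deduce an $L^2$ oracle inequality valid for every design distribution. One prior, independent of the sample size, then attains the minimax rates up to logarithms over H\"older, Besov and compositional classes, and adapts to the intrinsic dimension of the design. Neither smoothness above $d/2$ nor a known bound is needed. These rates hold whenever the variance used in the likelihood exceeds that of the noise. When the two are equal, we obtain them for the posterior mean on average over sample sizes, and their square roots for the posterior. If instead the depth is bounded, the posterior can be inconsistent: for some design and some H\"older function, along a subsequence, the empirical error tends to zero while the integrated error diverges polynomially.
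\end{abstract}

\tableofcontents

\section{Introduction}

We work throughout with a regression model whose design is random.

\begin{model}\label{model}
The observations $\Xbb^n=(x_i,y_i)_{i=1}^n$ are i.i.d., with $x_i\sim\mu_0$ on $\XX=[0,1]^d$ and
\[
y_i=f_0(x_i)+\xi_i,\qquad \EE_0[\xi_i\mid x_i]=0 .
\]
Both $f_0$ and $\mu_0$ are unknown.
\end{model}

A prior $\Pi$ and a Gaussian likelihood of variance $\sigma^2$ give the posterior
\begin{equation}\label{eq:posterior}
\Pi[df\mid\Xbb^n]\propto\Lambda(f)\,\Pi[df],\qquad \Lambda(f)=\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(y_i-f(x_i))^2\Big).
\end{equation}
For Gaussian errors of variance $\sigma_0^2$, the choice $\sigma>\sigma_0$ is what is usually called a fractional or tempered posterior. The general theory \cite{GV17,Zha06,BPY19} gives contraction rates $\varepsilon_n$ in the Hellinger distance, or in the empirical norm $\norm{f}_n^2=n^{-1}\sum_i f(x_i)^2$. Prediction at a new covariate is measured by the $L^2(\mu_0)$ norm, which neither of these controls. For a prior with Gaussian tails, the usual arguments exclude only functions higher than $\sqrt n\varepsilon_n$, and Hellinger contraction allows this height on a set of measure $\varepsilon_n^2$. The resulting $L^2$ bound is $\sqrt n\varepsilon_n^2$. For $\varepsilon_n=n^{-s/(2s+d)}$ it tends to zero only if $s>d/2$.

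Accordingly, $L^2$ rates have mostly been proved by assuming $s>d/2$ \cite{VZ11} or by clipping at a known bound on $f_0$ \cite{YD16}. Clipping remains in use for neural network priors, see for instance \cite{NWA26}. Rosa \cite{Ros25} removed both requirements for Gaussian processes of Sobolev type and for several random series priors. His argument compares the empirical and integrated norms on a fixed linear space through the matrix Bernstein inequality. For non-conjugate priors it needs the posterior to concentrate uniformly near such a space, and he asks how this condition can be relaxed.

We consider the question for deep Gaussian processes \cite{DL13}. Here the features on which the last layer acts are learned from the data, so no fixed linear space is available. The statistical interest of these priors is that they can reach the minimax rates over compositional classes \cite{SH20}, which centred Gaussian priors cannot do \cite{GRS22}. To our knowledge, however, all existing contraction rates modify the layers. Finocchio and Schmidt-Hieber \cite{FS23} condition each component to take values in $[-1,1]$ and to lie near a H\"older ball, and they use a prior on the architecture that depends on $n$. Bachoc and Lagnoux \cite{BL21} and Abraham and Deo \cite{AD23} constrain the values and derivatives of the layers. The closest work is that of Castillo and Randrianarisoa \cite{CR25}. They treat tempered posteriors for squared exponential components with random length scales, and clip the output of each layer to $[-1,1]$.

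We show that for a prior with unbounded depth these modifications can all be dropped, and that with bounded depth they cannot in general. Our main result, Theorem \ref{thm:max}, is a maximum principle for the posterior which holds for every data set and every $\sigma$. Its proof uses no test and no entropy bound. It compares each network that has a tall spike with slightly deeper networks, which fit the data as well and are far more probable a priori. Theorem \ref{thm:oracle} turns this into an $L^2(\mu_0)$ oracle inequality. The adaptation that follows is produced by depth alone, since every layer may have length scale at least one. This may be contrasted with the degeneracy of very deep prior draws studied in \cite{DGST18}. Finally, Theorem \ref{thm:fail} shows that with bounded depth the posterior can really place tall spikes between the design points.

Section \ref{sec:random} defines the prior, states the positive results and applies them to three families of examples. Section \ref{sec:bounded} treats bounded depth, and Section \ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

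\medskip
\textbf{Notations:} For a vector $z$, $|z|$ is the maximum norm and $\norm{z}_2$ the Euclidean norm. For a function, $\norm{f}_\infty$ is the supremum of $|f|$ over $\XX$. We write $u_+=\max(u,0)$, $[u]_K=\max(-K,\min(u,K))$ and $\sinc u=(\sin u)/u$. For $m\le k$ we view $\RR^m$ as a subspace of $\RR^k$ by appending zeros. The symbols $\Pro,\EE$ refer to the prior, and $\Pro_0,\EE_0$ to the data. Positive constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. RKHS stands for reproducing kernel Hilbert space.

\section{Deep Gaussian processes of unbounded depth}\label{sec:random}

\subsection{A maximum principle for the posterior}

Fix a width $k\ge\max(d,3)$. Let $W$ be the centred Gaussian process on $\RR^k$ with covariance $\exp(-\norm{z-z'}_2^2/2)$.

\begin{definition}\label{def:prior}
A node is a random function $g(z)=W(Az)$, where the inverse length scale $A>0$ has law $\varrho$ and is independent of $W$. A layer is a map $\RR^k\to\RR^k$ whose coordinates are $k$ independent nodes. Let $G_1,G_2,\ldots$ be independent layers, and let $f_l$ be the first coordinate of $G_l\circ\cdots\circ G_1$, restricted to $\XX$. The prior $\Pi$ is the law of $f=f_L$, where the depth $L\sim\pi$ is independent of the layers.
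\end{definition}

A single node is a randomly rescaled process as in \cite{VZ09}. Nothing is clipped or conditioned, and nothing depends on $n$. We also regard the prior and the posterior as laws of the depth and the layers.

\begin{assumption}\label{ass:prior}
We have $\pi(1)>0$, and there are $c_0,C_0>0$ such that, for all $l\ge1$, $0<a\le1$ and $t\ge1$,
\[
\pi(l+1)\ge c_0l^{-C_0}\pi(l),\qquad \varrho([a/2,a])\ge c_0a^{C_0},\qquad \Pro(L>t)+\Pro(A>t)\le C_0e^{-t^{c_0}} .
\]
\end{assumption}

The first inequality says that one more layer is never expensive. The assumption holds when $L-1$ is geometric or Poisson, and $A$ is uniform on $(0,1)$ or a positive power of a Gamma variable.

\begin{theorem}\label{thm:max}
Let Assumption \ref{ass:prior} hold and let $\sigma>0$. There is a constant $C$, depending only on the prior and on $\sigma$, with the following property. For every $n\ge1$ and every data set $\Xbb^n\in(\XX\times\RR)^n$, with $K=1+\max_i|y_i|$,
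\[
\Pi\big[\norm{f}_\infty>M\mid\Xbb^n\big]\le e^{-M^2/5}\qquad\text{for all }M\ge CK\ln^{(k+5)/2}(2nK).
\]
\end{theorem}

No model is assumed for the data, and the bound covers the parts of $\XX$ that contain no covariate. The single Gaussian process $W$ has no such property. If half of the covariates equal $0$ and half equal $(n^{-1/2},0,\ldots,0)$, with responses $-1$ and $1$ respectively, its posterior mean has supremum of order $\sqrt n$.

The idea of the proof is as follows. Suppose that the output node $g$ has height $M$ at a point $z_0$. Subtracting from $g$ the bump $M\exp(-A^2\norm{z-z_0}_2^2/2)$ multiplies its prior probability by about $e^{M^2/2}$, but may destroy the fit. The bump is however a simple function of $\norm{z-z_0}_2^2$. An unused node of the last layer can output this quadratic, and a few further layers can rebuild the bump by repeated squaring, add it back, and clip the sum to $[-K,K]$. Independent Gaussian layers perform this computation accurately with probability $\exp(-CK^2\ln^{k+5}(nM))$, and clipping does not decrease the likelihood. For large $M$ the gain exceeds the cost. The comparison is between two parts of the same marginal likelihood, in the manner of a Peierls argument, which is why the usual factor $e^{n\varepsilon_n^2}$ does not appear.

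\subsection{General contraction theorem}

\begin{assumption}\label{ass:data}
For some $K_0\ge1$ and $\sigma_0>0$, we have $\norm{f_0}_\infty\le K_0$ and $\EE_0[e^{t\xi_1}\mid x_1]\le e^{\sigma_0^2t^2/2}$ for all $t\in\RR$.
\end{assumption}

The errors may be heteroscedastic, the bound $K_0$ is not known to the prior, and $\mu_0$ is arbitrary. We compare the posterior with compositions of sparse splines. Fix integers $q,r\ge1$ and $m\ge d$, and a number $b>0$.

\begin{definition}
A spline map of size $J$ is a map $S:\RR^m\to\RR^m$ each of whose coordinates has the form
\begin{equation}\label{eq:spline}
z\mapsto\sum_{j=1}^Jc_j\prod_{i=1}^r\big(a_{ji}^Tz+b_{ji}\big)_+ ,
\end{equation}
with all parameters in $[-n^b,n^b]$. The class $\Scal_n(J)$ consists of the first coordinates of compositions of $q$ spline maps of size $J$.
\end{definition}

The oracle rate $\varepsilon_n$ is defined by
\begin{equation}\label{eq:rate}
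\varepsilon_n^2=\inf_{1\le J\le n}\ \inf_{f^*\in\Scal_n(J)}\Big\{\norm{f^*-f_0}_{L^2(\mu_0)}^2+\frac Jn\Big\}.
\end{equation}

\begin{theorem}\label{thm:oracle}
Let Assumptions \ref{ass:prior} and \ref{ass:data} hold in Model \ref{model}, with $k\ge2m+3$ and $n\ge2$. There is a constant $C$, depending only on the prior and on $\sigma,\sigma_0,K_0,q,r,m,b$, such that the following hold.
\begin{enumerate}
\item[1)] If $\sigma>\sigma_0$, then
\[
\EE_0\int\norm{f-f_0}_{L^2(\mu_0)}^2\,\Pi[df\mid\Xbb^n]\le C\varepsilon_n^2\ln^{2k+11}n .
\]
\item[2)] If $\xi_i\mid x_i\sim\mathcal N(0,\sigma^2)$, the same posterior risk is at most $C\varepsilon_n\ln^{2k+11}n$. Moreover, the posterior means $\hat f_j=\int f\,\Pi[df\mid\Xbb^j]$ satisfy
\[
\frac1n\sum_{j=1}^{n-1}\EE_0\big\Vert\hat f_j-f_0\big\Vert_{L^2(\mu_0)}^2\le C\varepsilon_n^2\ln^{2k+11}n .
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, part 1) makes $\varepsilon_n\ln^{k+6}n$ an $L^2(\mu_0)$ posterior contraction rate. Its proof allows the gap $\sigma^2-\sigma_0^2$ to shrink like $1/\ln n$. Besides Theorem \ref{thm:max}, we use standard information inequalities \cite{Bar87,Zha06,BPY19} and the following prior mass bound.

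\begin{proposition}\label{prop:mass}
Let Assumption \ref{ass:prior} hold, with $k\ge2m+3$, $n\ge 2$ and $1\le J\le n$. Every $f^*\in\Scal_n(J)$ satisfies
\[
\Pi\big[\norm{f-[f^*]_{K_0}}_\infty\le1/n\big]\ge\exp\big(-CJ\ln^{k+5}n\big).
\]
\end{proposition}

The proof treats the coordinates of a layer as registers, as in the approximation theory of deep narrow networks \cite{KL20}. Some registers store the input, and others accumulate the terms of \eqref{eq:spline} one at a time. Errors then grow polynomially, and not exponentially, with $J$.

\subsection{Examples}

\begin{corollary}\label{cor:examples}
For suitable $q,r,b$, Theorem \ref{thm:oracle} holds with the following rates. In the first two cases $m=d$.
\begin{enumerate}
\item[a)] If $f_0$ is $s$-H\"older, $s>0$, and for every $\delta\le1$ the support of $\mu_0$ can be covered by $C\delta^{-d_*}$ balls of radius $\delta$, then $\varepsilon_n\lesssim n^{-s/(2s+d_*)}$.
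\item[b)] If $f_0$ is bounded and belongs to the Besov space $B^s_{p\infty}(\XX)$, with $p\ge1$ and $s>d(1/p-1/2)_+$, and $\mu_0$ has a bounded density, then $\varepsilon_n\lesssim n^{-s/(2s+d)}$.
\item[c)] Let $f_0=g_{q_0}\circ\cdots\circ g_1$, where $g_i$ is defined on $[0,1]^{d_i}$, $d_i\le m$, and takes values in $[0,1]^{d_{i+1}}$ for $i<q_0$. If each coordinate of $g_i$ is an $s_i$-H\"older function of $t_i$ variables, $s_i>0$, then
\[
\varepsilon_n\lesssim\max_i n^{-s_i^*/(2s_i^*+t_i)},\qquad s_i^*=s_i\prod_{j>i}\min(s_j,1).
\]
\end{enumerate}
The constants are uniform over balls of these classes.
\end{corollary}

The rates in a) and b) are the classical minimax rates for regular designs on a $d_*$-dimensional manifold and on the cube. The rate in c) is minimax under the conditions of \cite[Theorem 3]{SH20}. The same prior attains all of them up to logarithms, and $\varrho$ does not have to be matched to any of the dimensions $d$, $d_*$ or $t_i$.

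\section{Deep Gaussian processes of bounded depth}\label{sec:bounded}

The proof of Theorem \ref{thm:max} needs room for additional layers. The next result shows that the conclusion needs it too. The layers below satisfy Assumption \ref{ass:prior}, and only the law of the depth is changed.

\begin{theorem}\label{thm:fail}
Let $d\ge2$, let $\varrho$ be the standard exponential law, and let $\pi$ have finite support with largest element $L_0\ge2$. Let $\xi_i\mid x_i\sim\mathcal N(0,\sigma_0^2)$, with $\sigma,\sigma_0>0$ arbitrary. There are a probability measure $\mu_0$ on $\XX$ and a $1/(16L_0)$-H\"older function $f_0:\XX\to[0,1]$ such that, along a subsequence of sample sizes,
\[
\EE_0\Pi\Big[\norm{f-f_0}_n\le n^{-1/7}\ \text{ and }\ \norm{f-f_0}_{L^2(\mu_0)}\ge n^{1/20}\ \Big|\ \Xbb^n\Big]\longrightarrow1 .
\]
\end{theorem}

This covers every fixed depth $L_0\ge2$, for both the usual and the tempered posterior. For the same pair $(\mu_0,f_0)$ and any $\sigma\ge\sigma_0$, a geometric depth gives polynomial $L^2(\mu_0)$ contraction as soon as $k\ge2d+3$, by Corollary \ref{cor:examples} a).

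In the construction, the data force a very steep horizontal slope at many sites along a line. A network of bounded depth can produce this slope only if its first layer has a short length scale and its later layers have a large amplitude. The vertical derivatives of the first layer at the different sites are then essentially free, and the later layers amplify them as well. Just above each site we place an atom of mass $1/n$. The posterior fits the atoms that were sampled, and is huge at many of the others.

\section{Discussion}\label{sec:discussion}

For the priors in \cite{Ros25}, an empirical contraction rate extends to the integrated norm because of their linear structure. For deep Gaussian processes this extension can fail. It is restored by a geometric or Poisson prior on the depth, under which the posterior itself supplies the bound that earlier work imposed on the layers.

Several questions remain. When $\sigma=\sigma_0$ exactly, we prove the near-optimal rate only for the posterior mean and on average over sample sizes. The loss for posterior draws comes from the Hellinger rate, since very deep compositions are too complex for the usual entropy bounds. Any better Hellinger rate would pass to $L^2(\mu_0)$, up to logarithms, by Theorem \ref{thm:max}. Our logarithmic exponents grow with the width and have not been optimised. The design in Theorem \ref{thm:fail} is atomic, and we do not know whether bounded depth can fail under a uniform design. Finally, our proofs use that a node imitates a polynomial at logarithmic cost, so they do not cover Mat\'ern layers.

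\section{Appendix}

\subsection{Some results on squared exponential layers}

We use the Cameron--Martin formula, Borell's inequality and \v{S}id\'ak's inequality in their usual forms; see \cite{GV17} for background on Gaussian priors. Stationarity, Borell's inequality and a union bound over unit cubes give
\begin{equation}\label{eq:tail}
\Pro\big(\norm{W}_{C^2([-R,R]^k)}>t\big)\le CR^ke^{-ct^2},\qquad R\ge1,\ t>0 .
\end{equation}
In this subsection only the lower bound on $\varrho$ in Assumption \ref{ass:prior} is needed.

\begin{lemma}\label{lem:node}
Let $H,R\ge1$ and $0<\delta\le1/2$. Let $p$ be a polynomial on $\RR^k$ of degree at most $3$, with coefficients in $[-H,H]$, and let $g$ be a node. Then
\begin{align}
\Pro\Big(\sup_{|w|\le1}|W(w)-p(w)|\le\delta\Big)&\ge\exp\big(-CH^2\ln^{k+3}(H/\delta)\big),\label{eq:W}\\
\Pro\Big(\sup_{|z|\le4R}|g(z)-p(z/R)|\le\delta\Big)&\ge\exp\big(-CH^2\ln^{k+3}(HR/\delta)\big).\label{eq:g}
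\end{align}
\end{lemma}

\begin{proof}
With multi-indices $\nu$ and independent standard normal variables $Z_\nu$, write
\[
W(w)=e^{-\norm{w}_2^2/2}\sum_\nu Z_\nu\frac{w^\nu}{\sqrt{\nu!}},\qquad p(w)=e^{-\norm{w}_2^2/2}\sum_\nu c_\nu\frac{w^\nu}{\sqrt{\nu!}} .
\]
For a monomial $w^\beta$, the nonzero coefficients are $c_\nu=\sqrt{\nu!}/(2^{|j|_1}j!)$ with $\nu=\beta+2j$, where $|\cdot|_1$ is the total degree. Since $(2j)!\le4^{|j|_1}(j!)^2$, we get $|c_\nu|\le CH(1+|\nu|_1)^{3/2}$ for $p$.

The supremum in \eqref{eq:W} is at most $\sum_\nu|Z_\nu-c_\nu|/\sqrt{\nu!}$. The part with $|\nu|_1>j_0$ has expectation at most $CH2^{-j_0}$. For $j_0=\lceil C\ln(H/\delta)\rceil$, it is therefore at most $\delta/2$ with probability at least $1/2$. The other part is at most $\delta/2$ if $|Z_\nu-c_\nu|\le c\delta$ for all $|\nu|_1\le j_0$. These are $O(j_0^k)$ independent events, each of probability at least $c\delta\exp(-CH^2j_0^3)$. This proves \eqref{eq:W}.

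For \eqref{eq:g}, condition on $A\in[1/(8R),1/(4R)]$, which has probability at least $cR^{-C_0}$. Then apply \eqref{eq:W} to $w\mapsto p(w/(AR))$, whose coefficients are bounded by $8^3H$.
\end{proof}

An \emph{instruction} is a map $\RR^{k-1}\to\RR^{k-1}$ that either is polynomial of degree at most $2$ with coefficients in $[-2,2]$, or replaces one coordinate by its positive part. A \emph{program} of length $T$ is a sequence of $T$ instructions, identified with their composition. An input is \emph{admissible} if it and all subsequent states lie in $[-1,1]^{k-1}$.

\begin{lemma}\label{lem:program}
Let $F$ be a program of length $T\ge1$, let $0<\delta\le1/2$, and put $\lambda=T+\ln(1/\delta)$. There are $\eta\in[e^{-C\lambda},1/2]$ and an integer $T'\le C\lambda^2$ such that, with probability at least $\exp(-C\lambda^{k+5})$,
\[
\big|G_{T'}\circ\cdots\circ G_1(z',t)-(F(z),0)\big|\le\delta
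\]
for all admissible $z$, all $z'$ with $|z'-z|\le\eta$, and all $|t|\le1$.
\end{lemma}

\begin{proof}
We use the following stability fact twice. Let $w_j=F_j(w_{j-1})$ for $j\le T$. Suppose that on the unit ball around $w_{j-1}$, the map $F_j$ is $\gamma$-Lipschitz, $\gamma\ge2$, and $|\tilde F_j-F_j|\le\eta$. If $|w_0'-w_0|\le\eta$ and $2\gamma^T\eta\le1$, then by induction
\begin{equation}\label{eq:stability}
\big|\tilde F_T\circ\cdots\circ\tilde F_1(w_0')-w_T\big|\le2\gamma^T\eta .
\end{equation}

We claim that for any instruction $F_j$ and $\eta\le1/2$, a composition of $O(\ln(1/\eta))$ layers is within $\eta$ of $(z,t)\mapsto(F_j(z),0)$ on $[-2,2]^k$, with probability at least $\exp(-C\ln^{k+4}(1/\eta))$. For a polynomial instruction, one layer suffices by \eqref{eq:g}. For the positive part of a coordinate $u$, run the Newton--Schulz iteration for the sign in the last coordinate:
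\[
t\leftarrow u/2;\qquad t\leftarrow(3t-t^3)/2\quad(j_0\text{ times});\qquad (u,t)\leftarrow\big(u(1+t)/2,\,0\big).
\]
The orbits stay in $[-2,2]^k$. The middle map preserves $[-1,1]$ and the sign, and sends $1-t^2$ to $(1-t^2)^2(1-t^2/4)$. With $t_0=|u|/2$, the output therefore differs from $u_+$ by at most $t_0\exp(-2^{j_0}t_0^2)\le2^{-j_0/2}$. Take $j_0=\lceil C\ln(1/\eta)\rceil$. By \eqref{eq:stability}, it suffices that each of $j_0+2$ layers be within $\eta^C$ of the corresponding polynomial map on $[-4,4]^k$. The claim follows from \eqref{eq:g} and independence.

All instructions have a common Lipschitz constant $\gamma\ge2$ on $[-2,2]^{k-1}$. Apply the claim to each of them with $\eta=\delta\gamma^{-T}/2$, using disjoint groups of layers, and conclude with \eqref{eq:stability}.
\end{proof}

\subsection{Proofs of Section \ref{sec:random}}

\begin{proof}[Proof of Theorem \ref{thm:max}]
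The normalising constant in \eqref{eq:posterior} satisfies
\[
Z=\sum_{l\ge1}\pi(l)\,\EE\Lambda(f_l)\ge\Pi[\norm{f}_\infty\le1]\,e^{-nK^2/(2\sigma^2)},
\]
and $\Pi[\norm{f}_\infty\le1]>0$ by Lemma \ref{lem:node}. Fix $M\ge4K$. We bound the posterior probability of $\{M<\norm{f}_\infty\le2M\}$. Let $B$ be a power of two in $[(nM)^{b_0},2(nM)^{b_0}]$, where $b_0$ is a large constant.

\emph{Step 1: discarding extreme networks.} Let $\Rcal$ be the event that $L\le B$ and that every node of the first $B$ layers has $A\le B$ and $\norm{W}_{C^1([-B^2,B^2]^k)}\le B$. By Assumption \ref{ass:prior} and \eqref{eq:tail}, $\Pi[\Rcal^c]\le Ce^{-B^c}$. Since $\Lambda\le1$, for $b_0$ large we get
\begin{equation}\label{eq:extreme}
\Pi[\Rcal^c\mid\Xbb^n]\le\Pi[\Rcal^c]/Z\le e^{-M^2}.
\end{equation}
On $\Rcal$, each of these layers maps $[-B,B]^k$ into itself and is $kB^2$-Lipschitz there. Take a $1/(kB^2)$-net of this cube with at most $CB^{3k}$ points, and put $\theta=M-1$. If $\Rcal$ holds and $\norm{f}_\infty>M$, the first node of $G_L$ has absolute value at least $\theta$ at some point of the net.

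Fix a point $z_0$ of the net. Let $E$ be the event that $\Rcal$ holds, $\norm{f}_\infty\le2M$, and the first node of $G_L$ is at least $\theta$ at $z_0$. The opposite sign is treated in the same way.

\emph{Step 2: removing the spike.} Fix $l\le B$. Let $\phi=G_{l-1}\circ\cdots\circ G_1$, which is the identity if $l=1$. Let $g$ be the first node of $G_l$ and $A$ its inverse length scale. Given $A$, the function $h(z)=\exp(-A^2\norm{z-z_0}_2^2/2)$ is the covariance of $g(z)$ with the standard normal variable $g(z_0)$. For a nonnegative functional $\Phi$, the Cameron--Martin formula gives, conditionally on $(A,\phi)$,
\[
\EE\big[\Phi(g)\mathbf 1_{g(z_0)\ge\theta}\big]=\EE\big[\Phi(g+\theta h)\mathbf 1_{g(z_0)\ge0}\,e^{-\theta g(z_0)-\theta^2/2}\big]\le e^{-\theta^2/2}\,\EE\Phi(g+\theta h).
\]
Take $\Phi(g)=\Lambda(g\circ\phi)\mathbf 1_{\norm{g\circ\phi}_\infty\le2M}$, and define
\[
\tilde f_l=(g+\theta h)\circ\phi,\qquad \Omega_l=\big\{A\le B,\ \phi(\XX)\subset[-B,B]^k,\ \norm{g\circ\phi}_\infty\le3M\big\}.
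\]
We obtain
\begin{equation}\label{eq:gain}
\int_E\Lambda(f)\,d\Pi\le e^{-\theta^2/2}\sum_{l\le B}\pi(l)\,\EE\big[\Lambda(\tilde f_l)\mathbf 1_{\Omega_l}\big].
\end{equation}

\emph{Step 3: rebuilding and clipping it.} We claim that there is a deterministic integer $T\le C\ln^2B$, not depending on $l$, such that on $\Omega_l$
\begin{equation}\label{eq:rebuild}
\Pro\Big(\big\Vert f_{l+T}-[\tilde f_l]_K\big\Vert_\infty\le3K/B\ \Big|\ \phi,A,g\Big)\ge p_*:=\exp\big(-CK^2\ln^{k+5}B\big).
\end{equation}
The other nodes of $G_l$ and all later layers are independent of $(\phi,A,g)$, and we impose conditions only on these.

Put $N=B^6$. Consider the following program on two registers, which are available because $k\ge3$:
\begin{gather*}
r_2\leftarrow1-r_2;\qquad r_2\leftarrow r_2^2\quad(\log_2N\text{ times});\qquad r_1\leftarrow r_1+\theta r_2/B;\\
(r_1,r_2)\leftarrow(r_1+K/B,\ r_1-K/B);\qquad r_1\leftarrow(r_1)_+;\qquad r_2\leftarrow(r_2)_+;\\
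r_1\leftarrow(r_1-r_2-K/B)/K;\qquad r_1\leftarrow2r_1\quad(\log_2B\text{ times}).
\end{gather*}
Its length is $O(\ln B)$. Every input $(u/B,v,0,\ldots,0)$ with $|u|\le3M$ and $0\le v\le1$ is admissible. Since $[w]_K=(w+K)_+-(w-K)_+-K$, the first coordinate of the output is $[u+\theta(1-v)^N]_K/K$. Let $\eta\ge B^{-C}$ and $T'$ be given by Lemma \ref{lem:program} with $\delta=1/B$.

Let $v(z)=A^2\norm{z-z_0}_2^2/(2N)$. On $[-B,B]^k$ we have $0\le Bv(z)\le1$, and $Bv(z)$ is a quadratic polynomial in $z/B$ with coefficients in $[-1,1]$. We impose four independent conditions.
\begin{enumerate}
\item On $[-B,B]^k$, the second node of $G_l$ is within $\eta/2$ of $Bv$, and its nodes $3,\ldots,k$ are within $\eta/2$ of zero.
\item On $[-B,B]^k$, the layer $G_{l+1}$ is within $\eta/2$ of $z\mapsto z/B$.
\item The next $T'$ layers satisfy the conclusion of Lemma \ref{lem:program}.
\item On $[-2,2]^k$, the first node of the following layer is within $1/B$ of $z\mapsto Kz_1$.
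\end{enumerate}
By Lemmas \ref{lem:node} and \ref{lem:program}, they hold together with probability at least $p_*$. Let $x\in\XX$ and $z=\phi(x)$. Under the first two conditions, the output of layer $l+1$ is within $\eta$ of $(g(z)/B,v(z),0,\ldots,0)$. With $T=T'+2$, the last two then give
\[
\big|f_{l+T}(x)-[g(z)+\theta(1-v(z))^N]_K\big|\le(K+1)/B .
\]
Finally, $h=e^{-Nv}$, and $0\le e^{-Nv}-(1-v)^N\le1/N$ for $v\in[0,1]$. As $\theta/N\le1/B$, this proves \eqref{eq:rebuild}.

\emph{Step 4: comparison.} Since $|y_i|\le K$, we have $\Lambda([\tilde f_l]_K)\ge\Lambda(\tilde f_l)$. Changing a function bounded by $K$ by at most $3K/B$ changes $\ln\Lambda$ by at most $CnK^2/B\le C$. Hence \eqref{eq:rebuild} implies
\[
\EE\big[\Lambda(\tilde f_l)\mathbf 1_{\Omega_l}\big]\le Cp_*^{-1}\,\EE\Lambda(f_{l+T}).
\]
For $l\le B$, Assumption \ref{ass:prior} gives $\pi(l)\le\exp(C\ln^3B)\,\pi(l+T)$. Moreover $\sum_l\pi(l+T)\EE\Lambda(f_{l+T})\le Z$. Insert these bounds in \eqref{eq:gain}, divide by $Z$, sum over the net and the two signs, and add \eqref{eq:extreme}. This yields
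\[
\Pi\big[M<\norm{f}_\infty\le2M\mid\Xbb^n\big]\le e^{-M^2}+\exp\Big(-\frac{(M-1)^2}2+CK^2\ln^{k+5}(nM)\Big).
\]
Now $\ln(nM)\le\ln(2nK)+\ln(M/K)$. If the constant in the theorem is large enough, the right side is thus at most $2e^{-M^2/4}$ throughout the stated range of $M$. Summing over $M,2M,4M,\ldots$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mass}]
Clipping is a spline map of size $3$. After increasing $q$ and $b$, and replacing $J$ by $3J$, we may therefore assume that $\norm{f^*}_\infty\le K_0$. We may also assume that the last spline map has only one nonzero coordinate. All partial compositions are bounded by $n^C$ on $\XX$. Rescaling the intermediate variables and using the homogeneity of the positive part, we can write
\[
f^*(x)=2K_0\big((VS_q)\circ\cdots\circ(VS_1)(x/2)\big)_1
\]
with the following properties. The number $V\le n^C$ is a power of two. The partial compositions map $\XX/2$ into $[-1/2,1/2]^m$. In each coordinate of each $S_i$, we have $\sum_j|c_j|\le1/4$, and the coefficients of every affine form have $\ell^1$ norm at most $1$.

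Use registers $(z,y,p,a)\in\RR^m\times\RR^m\times\RR\times\RR$. Any further registers are reset to zero by each program. One term of \eqref{eq:spline} is added to a coordinate of $y$ by the following program of length $3r+2$. Set $p\leftarrow1$. For each factor, store its affine form in $a$, take the positive part, and set $p\leftarrow pa$. Finally add $c_jp$ to that coordinate of $y$, and reset $p$ and $a$ to zero. All inputs in $[-1,1]^{k-1}$ with $|y|\le1/2$ are admissible.

Starting from $(z,0,0,0)$, a sequence of $mJ$ such programs produces $(z,S_i(z),0,0)$. A last program moves $y$ to $z$, resets the other registers, and doubles $z$ a total of $\log_2V$ times. All inputs in $[-1,1]^{k-1}$ with $|y|\le1/V$ are admissible for it. This completes stage $i$.

Realise each program, and the initial map $x\mapsto x/2$, within $\delta$ on all its admissible inputs, using Lemma \ref{lem:program} on disjoint groups of layers. Suppose that a stage starts within $e$ of its exact state. Its first $mJ$ programs leave $z$ unchanged, so the error in $z$ stays below $e+mJ\delta$. Each product of $r$ factors is $r$-Lipschitz on $[-1,1]^m$, so the error in $y$ stays below $(1+r)(e+mJ\delta)$. The stage therefore ends with error at most
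\[
V(1+r)(e+mJ\delta)+\delta .
\]
The exact inputs of these programs lie at distance at least $1/(4V)$ from the boundaries of the admissible sets described above. There are only $q$ stages. Hence, for $\delta=n^{-C'}$ with $C'$ large, all actual inputs are admissible and the final error is at most $1/(4K_0n)$. One more layer multiplies by $2K_0$ within $1/(2n)$, by Lemma \ref{lem:node}.

We have used $O(J)$ programs of length $O(\ln n)$, so all these conditions hold with probability at least $\exp(-CJ\ln^{k+5}n)$. The total depth $l$ is at most $CJ\ln^2n$, and $\pi(l)\ge\exp(-Cl\ln(2l))$ by Assumption \ref{ass:prior}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Write $\Pi_n$ for posterior expectation, and put
\[
u=f-f_0,\qquad \ell(f)=\frac1{\sigma^2}\sum_{i=1}^n\Big(\xi_iu(x_i)-\frac{u(x_i)^2}2\Big),\qquad Z_n=\int e^{\ell(f)}\,\Pi[df].
\]
Then $\EE_0\ell(f)=-n\norm{u}_{L^2(\mu_0)}^2/(2\sigma^2)$. Restrict $Z_n$ to the set in Proposition \ref{prop:mass} and apply Jensen's inequality. Since $|[f^*]_{K_0}-f_0|\le|f^*-f_0|$, we get
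\begin{equation}\label{eq:evidence}
-\EE_0\ln Z_n\le Cn\varepsilon_n^2\ln^{k+5}n .
\end{equation}

Next, $K\le C\sqrt{\ln n}$ outside an event of probability $n^{-6}$, and $\EE_0K^6\lesssim\ln^3n$. For all data, Theorem \ref{thm:max} gives
\begin{equation}\label{eq:moment}
\Pi_n\norm{u}_\infty^2\le CK^2\ln^{k+5}(2nK)\le CK^3\sqrt n .
\end{equation}
Let $\bar M^2=C\ln^{k+6}n$ with $C$ large. On $\{K\le C\sqrt{\ln n}\}$ we integrate the tail bound of Theorem \ref{thm:max}. On its complement we use \eqref{eq:moment} and the Cauchy--Schwarz inequality. This gives $\EE_0\Pi_n[\norm{u}_\infty^2\mathbf 1_{\norm{u}_\infty>\bar M}]\le C/n$. For $\kappa>0$, let $D_\kappa(f)=\int(1-e^{-\kappa u^2})\,d\mu_0$. Since $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we conclude that
\begin{equation}\label{eq:transfer}
\EE_0\Pi_n\norm{u}_{L^2(\mu_0)}^2\le(\kappa^{-1}+\bar M^2)\,\EE_0\Pi_nD_\kappa+C/n .
\end{equation}
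Jensen's inequality under the posterior gives
\begin{equation}\label{eq:jensen}
n\Pi_nD_\kappa\le\ln I-\ln Z_n,\qquad I=\int e^{\ell(f)+nD_\kappa(f)}\,\Pi[df].
\end{equation}

\emph{Part 1).} Take $\kappa=(\sigma^2-\sigma_0^2)/(2\sigma^4)$. By Assumption \ref{ass:data},
\[
\EE_0e^{\ell(f)}\le\Big(\int e^{-\kappa u^2}d\mu_0\Big)^n\le e^{-nD_\kappa(f)} .
\]
Thus $\EE_0I\le1$ and $\EE_0\ln I\le0$. Combine \eqref{eq:evidence}, \eqref{eq:transfer} and \eqref{eq:jensen}, noting that $\varepsilon_n^2\ge1/n$.

\emph{Part 2).} Let $\eta=\min(\varepsilon_n,1)$ and $U=\prod_i\sqrt{1+\eta}\,\exp(-\eta\xi_i^2/(2\sigma^2))$. Weighting by $U$ changes the noise variance to $\sigma^2/(1+\eta)$. The previous calculation therefore gives $\EE_0[UI]\le1$ for $\kappa=\eta/(2\sigma^2(1+\eta))$. Hence
\[
\EE_0\ln I\le-\EE_0\ln U=\frac n2\big(\eta-\ln(1+\eta)\big)\le\frac{n\eta^2}4 .
\]
The same three inequalities give the first claim, because $\varepsilon_n\le C$.

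For the second claim, let $\mathcal K_j(x)$ be the Kullback--Leibler divergence from $\mathcal N(f_0(x),\sigma^2)$ to the predictive law $\int\mathcal N(f(x),\sigma^2)\,\Pi[df\mid\Xbb^j]$. The chain rule reads
\[
\sum_{j=0}^{n-1}\EE_0\int\mathcal K_j\,d\mu_0=-\EE_0\ln Z_n .
\]
If $p_0$ and $p_j$ are the densities of these two laws, then
\begin{align*}
(\hat f_j(x)-f_0(x))^2&\le\int(\sqrt{p_0}-\sqrt{p_j})^2\,dy\int(y-f_0(x))^2(\sqrt{p_0}+\sqrt{p_j})^2\,dy\\
&\le2\mathcal K_j(x)\big(2\sigma^2+\Pi_j\norm{u}_\infty^2\big).
\end{align*}
On $\{K\le C\sqrt{\ln n}\}$, the last bracket is $O(\ln^{k+6}n)$ by \eqref{eq:moment}, applied at sample size $j$. On the complement we use $\Vert\hat f_j-f_0\Vert_\infty^2\le\Pi_j\norm{u}_\infty^2$, which contributes $O(1/n)$ in expectation as before. Summing over $j$ and applying \eqref{eq:evidence} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
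The cardinal B-spline of degree $\nu\ge1$ equals $\frac1{\nu!}\sum_{i=0}^{\nu+1}(-1)^i\binom{\nu+1}i(t-i)_+^\nu$. A dilated and translated tensor product of at most $m$ of them is thus a sum of boundedly many terms of the form \eqref{eq:spline}, with $r=\nu m$. For $\nu$ large enough in terms of $s$, we use two approximation results; see \cite{Dun11} and \cite[Lemma 2]{Suz19}.
\begin{itemize}
\item An $s$-H\"older function on a cube is uniformly within $CN^{-s}$ of a combination of tensor B-splines of dyadic mesh $1/N$, with bounded coefficients.
\item If $s>d(1/p-1/2)_+$, a function in $B^s_{p\infty}(\XX)$ is within $CJ^{-s/d}$, in the Lebesgue $L^2$ norm, of a combination of $O(J)$ tensor B-splines whose inverse meshes and coefficients are at most $CJ^C$.
\end{itemize}
For a), keep the $O(N^{d_*})$ B-splines that meet the support of $\mu_0$. Then $\varepsilon_n^2\lesssim N^{-2s}+N^{d_*}/n$, and we take $N\asymp n^{1/(2s+d_*)}$. For b), $\varepsilon_n^2\lesssim J^{-2s/d}+J/n$, and we take $J\asymp n^{d/(2s+d)}$.

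For c), approximate each coordinate of $g_i$ within $CJ^{-s_i/t_i}$ using $O(J)$ terms. For $i<q_0$, follow this by the coordinatewise map $t\mapsto t_+-(t-1)_+$, which keeps the values in $[0,1]$ without increasing the error. Each $g_j$ is $\min(s_j,1)$-H\"older, so the composition has uniform error at most $C\sum_iJ^{-s_i^*/t_i}$. Take $J\asymp n^{1/(2\theta+1)}$, where $\theta=\min_is_i^*/t_i$.
\end{proof}

\subsection{Proofs of Section \ref{sec:bounded}}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
The design will be supported in the plane of the first two coordinates, so we regard the nodes $\phi_i=W_i(A_i\,\cdot)$ of the first layer as functions on $\RR^2$. Write $f=H\circ\phi$, where $\phi=G_1$ and $H$ is the rest of the network. The RKHS of $W$ on $\RR^2$ is the tensor square of the one-dimensional RKHS, whose squared norm is a multiple of $\int|\hat h(\omega)|^2e^{\omega^2/2}d\omega$.

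We build $(\mu_0,f_0)$ in stages, and Steps 1--5 describe one stage. Finitely many \emph{old} atoms are given, with total mass $1-w<1$ and with values of $f_0$ in $[0,1]$. A height $y\in(0,1/2]$, smaller than the heights of all old atoms, is also given. These are fixed as $n\to\infty$, and constants may depend on them. We write $a\lessapprox b$ for $a\le Cb\ln^Cn$.

\emph{Step 1: the new atoms.} Put
\begin{gather*}
J=\lceil n^{2/3}\rceil,\qquad t=\lceil n^{1/100}\rceil,\qquad D=2\pi Jt^2,\qquad \Gamma=D^{3(L_0-1)/2},\qquad S=D\Gamma,\\
\Delta=n^{-1/8},\qquad \rho=\Delta/S,\qquad \rho'=n^{1/4}/S .
\end{gather*}
For $0\le j<J$, let
\[
a_j=(j/J,y),\qquad b_j=a_j+(\rho,0),\qquad c_j=a_j+(0,\rho').
\]
Give mass $1/n$ to each $c_j$, and divide the remaining mass $w-J/n$ equally among the $a_j$ and $b_j$. On the new atoms $x=(x^{(1)},x^{(2)})$, set $f_0(x)=\Gamma v(x^{(1)})$, where $v(z)=\sin(Dz)\sinc z$. For large $n$,
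\[
f_0(a_j)=f_0(c_j)=0,\qquad \Delta/2\le f_0(b_j)\le\Delta,
\]
and there are at most $4J$ atoms in all. With $\Pro_0$-probability tending to one, each $a_j$ and $b_j$ is sampled at least $cn/J$ times, by Chernoff's bound. Also, with probability tending to one, at least $J/3$ of the $c_j$ are not sampled. Indeed, each is missed with probability $(1-1/n)^n\to e^{-1}$, and these events are negatively correlated.

\emph{Step 2: prior mass.} We claim that
\begin{equation}\label{eq:massfail}
\Pi\big[|f-f_0|\le1/n\text{ at every atom}\big]\ge\exp\big(-CD\ln^{k+3}n\big).
\end{equation}
Take $L=L_0$, and $\eta=n^{-C'}$ with $C'$ large. Condition on $A_1\in[D,2D]$, which has probability at least $e^{-D}/2$. Consider the function
\[
h(x)=v(x^{(1)})\,e^{-A_1^2(x^{(2)}-y)^2/2}+\Gamma^{-1}\sum_{x'\text{ old}}f_0(x')\,e^{-A_1^2\norm{x-x'}_2^2/2}.
\]
It equals $f_0/\Gamma+O(e^{-cD^2})$ at every atom. Its squared norm in the RKHS of $\phi_1$ is $O(D)$, because $v(\cdot/A_1)$ has spectrum in $[-2,2]$ and squared $L^2(\RR)$ norm $O(D)$. By the Cameron--Martin formula and \v{S}id\'ak's inequality, $|\phi_1-f_0/\Gamma|\le\eta$ at all atoms with conditional probability at least $e^{-CD}(c\eta)^{4J}$.

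In each of the layers $2,\ldots,L_0$, require the first node to have $A\in[D,2D]$, and its process $W$ to be within $\eta$ of $z\mapsto D^{3/2}z_1/A$ on $[-1,1]^k$. By \eqref{eq:W}, this has probability at least $\exp(-CD\ln^{k+3}n)$. The node is then within $\eta$ of $D^{3/2}z_1$ for $|z|\le1/(2D)$. Require the nodes $2,\ldots,k$ of all $L_0$ layers to be within $\eta$ of zero on $[-1,1]^k$, using \eqref{eq:g}. By induction, starting from any atom, the inputs of layers $2,\ldots,L_0$ have size at most $2D^{-3/2}\le1/(2D)$, and the output is within $C\Gamma\eta$ of $f_0$. This proves \eqref{eq:massfail}.

\emph{Step 3: posterior concentration.} Let $\chi$ be the norm of the projection of $(\xi_i)_{i\le n}$ on the vectors of the form $(u(x_i))_{i\le n}$. This space has dimension at most $4J=o(D)$, so $\chi^2\le D$ with probability tending to one. We have
\[
\Big|\sum_i\xi_iu(x_i)\Big|\le\chi\sqrt n\norm{u}_n\le\chi^2+n\norm{u}_n^2/4 .
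\]
Together with \eqref{eq:massfail}, this bounds the density of the posterior with respect to the prior by
\[
\exp\big(CD\ln^{k+3}n-n\norm{f-f_0}_n^2/(4\sigma^2)\big).
\]
Since $D\ln^{k+3}n=o(n^{5/7})$, the posterior concentrates on $\{\norm{f-f_0}_n\le n^{-1/7}\}$. It also gives vanishing mass to events of prior probability $O(e^{-\bar D})$, where $\bar D=D\ln^{k+4}n$. We may therefore assume that:
\begin{enumerate}
\item[(i)] every node in use has $A\le\bar D$ and $\norm{W}_{C^2([-n^2,n^2]^k)}\le C\bar D^{1/2}$;
\item[(ii)] in the first layer, $\norm{W_i}_{H^4(U_i)}^2\le C\bar D$, where $U_i=[-1,\bar D+1]\times[A_iy-1,A_iy+1]$.
\end{enumerate}
The prior bound for (i) follows from \eqref{eq:tail}. For (ii), condition on $A_i$. The squared Sobolev norm has expectation $O(\bar D)$, and the RKHS embeds continuously in $H^4(\RR^2)$, so Borell's inequality applies.

By (i), every layer maps a cube of side $O(\bar D^{1/2})$ into itself, with first derivatives $\lessapprox D^{3/2}$ and second derivatives $\lessapprox D^{5/2}$. For every depth $L\le L_0$, the chain rule gives on this cube
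\begin{equation}\label{eq:H}
|\nabla H|\lessapprox\Gamma,\qquad |\nabla^2H|\lessapprox\Gamma^2D^{-1/2}.
\end{equation}

\emph{Step 4: horizontal slopes.} Let $\beta_{ij}$ be the $C^2$ norm of $W_i$ on the unit disc centred at $A_ia_j$. These discs overlap at most $C(1+J/A_i)$ times. By (ii) and the Sobolev embedding, $\sum_j\beta_{ij}^2\lesssim(1+J/A_i)\bar D$. Hence, for all but $J/10$ indices $j$, we have $\beta_{ij}^2\lessapprox t^2(1+J/A_i)$ for every $i$. For these $j$,
\begin{equation}\label{eq:beta}
A_i\beta_{ij}\lessapprox D/t\quad\text{if }A_i<J,\qquad\qquad \beta_{ij}\lessapprox t\quad\text{if }A_i\ge J .
\end{equation}
Since $\bar D\rho'\le1$, within distance $\rho'$ of $a_j$ we get $|\nabla\phi|\lessapprox tD$ and $|\nabla^2\phi|\lessapprox tD^2$. By \eqref{eq:H}, in the same disc,
\begin{equation}\label{eq:hessian}
|\nabla^2f|\lessapprox t^2S^2D^{-1/2}\lesssim tS^2n^{-1/3}.
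\end{equation}
The empirical bound gives $J^{-1}\sum_j\{f(a_j)^2+(f-f_0)(b_j)^2\}\lesssim n^{-2/7}=o(\Delta^2)$. After discarding $o(J)$ further indices, we thus have $|f(a_j)|\le1$ and $f(b_j)-f(a_j)\ge\Delta/4$. Call the remaining indices \emph{good}. For a good $j$ and large $n$, Taylor's formula and \eqref{eq:hessian} give
\[
S/5\le\partial_1f(a_j)=\sum_{i=1}^k\partial_iH(\phi(a_j))\,A_i\,\partial_1W_i(A_ia_j).
\]
By \eqref{eq:H} and \eqref{eq:beta}, the terms with $A_i<J$ are $\lessapprox S/t$, hence $o(S)$. The second bound in \eqref{eq:beta} then shows that, for some $i$, the event
\[
E_{ij}=\big\{A_i\ge J,\ \ A_i|\partial_iH(\phi(a_j))|\ge S/t^2\big\}
\]
occurs.

\emph{Step 5: vertical slopes.} Suppose that $c_j$ was not sampled. We claim that, for every $i$,
\begin{equation}\label{eq:anti}
\Pi\big[E_{ij}\cap\{|\partial_2f(a_j)|\le S/t^3\}\mid\Xbb^n\big]\le C/t .
\end{equation}
Let $\mathcal G$ be generated by the depth, all inverse length scales, all nodes other than $\phi_i$, and the values of $\phi_i$ at all atoms other than $c_j$. Both $E_{ij}$ and the likelihood are $\mathcal G$-measurable. In particular, conditional laws given $\mathcal G$ are the same under the prior and the posterior. Up to a $\mathcal G$-measurable term, $\partial_2f(a_j)$ equals $A_i\partial_iH(\phi(a_j))\,\zeta$, where $\zeta=\partial_2W_i(A_ia_j)$ is conditionally Gaussian. So it suffices to bound the conditional variance of $\zeta$ from below when $A_i\ge J$.

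In the one-dimensional RKHS, consider the derivative at $A_iy$, the evaluation at $A_iy$, and the evaluations at $A_iy'$ for the distinct heights $y'$ of the old atoms. The Gram matrix of these functionals tends to the identity, uniformly in $A_i\ge J$. Hence there is $\psi$ of norm at most $2$ which vanishes at all these points and has $\psi'(A_iy)=1$. Choose $\omega\in[\pi,2\pi]$ such that $\omega A_i/J$ is a multiple of $\pi$, and put
\[
h_0(z)=\sinc\big(\omega(z_1-A_ij/J)\big)\,\psi(z_2).
\]
The RKHS norm of $h_0$ is bounded by a constant. Moreover, $h_0(A_ix)=0$ at every atom $x\ne c_j$, and $\partial_2h_0(A_ia_j)=1$. By the Cauchy--Schwarz inequality, the difference between $\zeta$ and any linear combination of the conditioning values has variance at least $\norm{h_0}^{-2}\ge c$. This proves \eqref{eq:anti}.

By Markov's inequality, with posterior probability tending to one, the events in \eqref{eq:anti} occur for only $o(J)$ unsampled $c_j$. There remain at least $J/3-J/10-o(J)\ge J/5$ good indices with $|\partial_2f(a_j)|>S/t^3$. For each of them, Taylor's formula and \eqref{eq:hessian} give
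\[
|f(c_j)|\ge n^{1/4}t^{-3}-1-Ctn^{1/6}\ln^Cn\ge cn^{0.22}.
\]
Since $2/3-1+0.44>1/10$, we have shown that for the design of this stage
\begin{equation}\label{eq:stage}
\EE_0\Pi\Big[\norm{f-f_0}_n\le n^{-1/7},\ \ \frac1n\sum_jf(c_j)^2\ge n^{1/10}\ \Big|\ \Xbb^n\Big]\longrightarrow1 .
\end{equation}

\emph{Step 6: gluing the stages.} Start with no old atoms and $w_1=1$. At stage $m$, use $y=2^{-m}$ and $w=w_m$. Choose $n_m$, larger than the previous sample sizes, so large that \eqref{eq:stage} exceeds $1-1/m$, that $\Delta,\rho'\le2^{-m-2}$, and that $J/n_m+n_m^{-2}<w_m$. Then remove a total mass $w_{m+1}=n_m^{-2}$ evenly from the new atoms $a_j,b_j$, and reserve it for the later stages.

This defines a probability measure $\mu_0$ within total variation distance $n_m^{-2}$ of the design of stage $m$. The laws of the corresponding samples of size $n_m$ differ by at most $1/n_m$. Thus \eqref{eq:stage} holds along $(n_m)$ under $\mu_0$. The atoms $c_j$ of stage $m$ keep their mass $1/n_m$, and $f_0$ vanishes on them. So the event in \eqref{eq:stage} implies $\norm{f-f_0}_{L^2(\mu_0)}^2\ge n_m^{1/10}$.

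It remains to check the smoothness of $f_0$. Let $s=1/(16L_0)$. Within stage $m$, distinct atoms are at distance at least $\rho\ge n_m^{-2L_0}$, and the values of $f_0$ lie in $[0,\Delta]$ with $\Delta\le\rho^s$. The atoms of stage $m$ are at distance at least $2^{-m-2}\ge\Delta$ from those of every other stage. Hence $|f_0(x)-f_0(x')|\le|x-x'|^s$ for all atoms $x,x'$. McShane's extension, truncated to $[0,1]$, gives the required function on $\XX$.
\end{proof}

\end{document}
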